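\documentclass[aps,pre,reprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Section}[1]{\emph{#1}. --}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vs}{\boldsymbol{\sigma}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vF}{\boldsymbol{F}}
\newcommand{\vj}{\boldsymbol{j}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tot}{\mathrm{tot}}

\begin{document}

\title{A Short Derivation of the Thermodynamic Bound on Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  A neuron that memorises a set of labels pays for them with entropy
  production in its synapses. Goldt and Seifert showed that this cost is at
  least the information that the neuron's predictions carry about the labels.
  Here, we derive their bound from one integration by parts and one
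  application of Jensen's inequality. The argument holds for any number of
  weights and samples, treats batch and online learning at once and allows
  the weights to interact.
\end{abstract}

\maketitle

\Section{Introduction} Living systems keep their memories in small,
fluctuating components, so the second law limits what they can record at a
given cost. Stochastic thermodynamics~\cite{seifert2012} makes such limits
quantitative. Goldt and Seifert~\cite{goldt2017} applied it to a neuron
learning random labels and found that the information in its predictions,
summed over the samples, cannot exceed the entropy production, summed over the
weights. Related bounds have since been discussed for learning a rule from a
teacher~\cite{goldt2017b}, for the energy use of artificial
agents~\cite{takahashi2026} and for finite-state memories~\cite{sudo2026}.

The original derivation is the only one of the full bound that we know. It
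splits the entropy balance of the network among its subsystems, introduces
information flows between them and invokes a refined second law due to
Horowitz~\cite{horowitz2015}. Three comparisons of mutual informations then
lead from single weights to the weight vector, from the label vector to single
labels and from the weights to the predictions. Here we show that all of these
steps can be dropped. Once the labels are fixed, the elementary entropy balance
of a Brownian particle suffices, and what remains is to check that a product of
probability distributions is normalised.

\Section{Learning task and model} We use the model of Ref.~\cite{goldt2017},
with $k_{\mathrm B}=T=1$. A neuron with weights $\vw\in\mathbb{R}^N$ is given
$P$ fixed samples $\vxi^\mu\in\{\pm1\}^N$. Their true labels $y^\mu=\pm1$ are
drawn once, independently and with equal probabilities, so that
$p(\vy)=\prod_\mu p(y^\mu)$. The weights start from the equilibrium density
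$p_0(\vw)\propto\prod_n e^{-w_n^2/2}$ and evolve during $0\le s\le t$
according to
\begin{equation}
  \label{eq:langevin}
  \dot w_n=F_n+\zeta_n,\qquad F_n\equiv-w_n+f_n,
\end{equation}
with Gaussian noise,
$\avg{\zeta_n(s)\zeta_m(s')}=2\delta_{nm}\delta(s-s')$.

The learning force is $f_n=f(w_n,\{\xi_n^\mu,y^\mu\},s)$ in batch learning and
$f_n=f(w_n,\xi_n^{\mu(s)},y^{\mu(s)},s)$ in online learning. The function $f$
is arbitrary, and the schedule $\mu(s)$ may be deterministic or random. We call
the labels together with the schedule, if there is one, the \emph{protocol}. As
there is no feedback, the protocol is independent of the noise and of the
initial weights. We will only use that, for a given protocol, $\vF$ is a fixed
function of $\vw$ and $s$. The density $\rho(\vw,s)>0$ of the weights
\emph{given the protocol} therefore obeys
\begin{equation}
  \label{eq:fp}
  \partial_s\rho=-\nabla\cdot\vj,\qquad \vj\equiv\vF\rho-\nabla\rho,
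\end{equation}
with $\rho(\vw,0)=p_0(\vw)$.

Each predicted label $\sigma^\mu=\pm1$ is a two-state process with rates
$k_\mu^\pm=\gamma\exp(\pm\mathcal{A}^\mu/2)$, where
$\mathcal{A}^\mu\equiv\vw\cdot\vxi^\mu/\sqrt N$. It does not act back on the
weights. The model assumes separated time scales, $\gamma\gg1$. As in the
original derivation, this means that the predictions depend on everything else
only through the current weights, via a distribution $r(\vs|\vw)$. For the
rates above,
\begin{equation}
  \label{eq:readout}
  r(\vs|\vw)=\prod_{\mu=1}^P\frac{1}{1+e^{-\sigma^\mu\mathcal{A}^\mu}},
\end{equation}
but we need nothing about $r$ except its normalisation.

\Section{Efficiency of learning} Angled brackets denote the average over all
randomness, the protocol included. Distributions written $p(\cdot)$ are
likewise averaged over the protocol and refer to time $t$. The information
learnt about the $\mu$-th label is
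\begin{equation}
  \label{eq:info}
  I(y^\mu:\sigma^\mu)\equiv\avg{\ln\frac{p(y^\mu|\sigma^\mu)}{p(y^\mu)}}.
\end{equation}
The cost of adjusting the $n$-th weight is
$\Delta S_n^\tot\equiv\Delta S(w_n)+\Delta Q_n$. Here, $\Delta S(w_n)$ is the
change of the marginal entropy $S(w_n)\equiv-\avg{\ln p(w_n)}$ between times
$0$ and $t$, and
\begin{equation}
  \label{eq:heat}
  \Delta Q_n\equiv\avg{\int_0^t\dd s\int\dd\vw\;j_nF_n}
\end{equation}
is the heat that this weight releases. The main result of
Ref.~\cite{goldt2017}, eq.~(16) there, states that
\begin{equation}
  \label{eq:main}
  \sum_{\mu=1}^P I(y^\mu:\sigma^\mu)\le
  \sum_{n=1}^N\left[\Delta S(w_n)+\Delta Q_n\right]
\end{equation}
for all $N$ and $P$, every learning force and all $t>0$. The ratio $\eta$ of
the two sides, the efficiency of learning, is thus at most one.

\Section{Derivation} Like Ref.~\cite{goldt2017}, we take the force to be
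regular enough to differentiate under the integral and to integrate by parts
without boundary terms. For a fixed protocol, eq.~\eqref{eq:fp} then gives
\begin{multline}
  \label{eq:square}
  -\partial_s\int\dd\vw\;\rho\ln\rho+\int\dd\vw\;\vj\cdot\vF\\
  =\int\dd\vw\;\vj\cdot(\vF-\nabla\ln\rho)
  =\int\dd\vw\;\frac{|\vj|^2}{\rho}\ge0.
\end{multline}
We integrate over time and average over the protocol. Since $p_0$ is a product,
its entropy is the sum of the initial marginal entropies. Adding the final ones,
$-\avg{\ln\prod_np(w_n)}$, to both sides, we obtain
\begin{equation}
  \label{eq:cost}
  \sum_n\Delta S_n^\tot\ge\avg{\ln\frac{\rho(\vw,t)}{\prod_np(w_n)}}.
\end{equation}
Together with the definition~\eqref{eq:info} and Jensen's inequality, this
yields
\begin{equation}
  \label{eq:jensen}
  \sum_\mu I(y^\mu:\sigma^\mu)-\sum_n\Delta S_n^\tot
  \le\avg{\ln X}\le\ln\avg{X},
\end{equation}
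where
\begin{equation*}
  X\equiv\frac{\prod_np(w_n)\,\prod_\mu p(y^\mu|\sigma^\mu)}
              {p(\vy)\,\rho(\vw,t)}.
\end{equation*}
The average $\avg{X}$ is taken with the weight
$p(\vy)\rho(\vw,t)r(\vs|\vw)$, whose first two factors cancel the denominator
of $X$. A random schedule enters only through $\rho$ and disappears with it.
Hence
\begin{multline}
  \label{eq:one}
  \avg{X}=\int\dd\vw\,\prod_np(w_n)\sum_{\vs}r(\vs|\vw)\\
  \times\sum_{\vy}\prod_\mu p(y^\mu|\sigma^\mu)=1,
\end{multline}
as we see by summing first over $\vy$, then over $\vs$, and finally integrating
over $\vw$. The right-hand side of~\eqref{eq:jensen} vanishes, which
proves~\eqref{eq:main}.

The product in~\eqref{eq:one} describes a fictitious neuron whose weights are
drawn independently of each other and whose ``true'' labels are made up
afterwards to fit its predictions. Comparing the real neuron with this one
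produces the sum over weights and the sum over samples in a single step.

The two tools are standard. Equation~\eqref{eq:square} is the usual entropy
production of a driven Brownian particle~\cite{seifert2005}. Conditioning on a
static variable underlies the second law with information exchange of Sagawa
and Ueda~\cite{sagawa2012}, of which~\eqref{eq:cost} is a special case for one
weight and batch learning. For related balances with many subsystems, see
Ref.~\cite{wolpert2020}. The Jensen step is Gibbs' inequality, and backward
channels like $p(y^\mu|\sigma^\mu)$ are familiar from rate-distortion
theory~\cite{cover2006} and from variational bounds on mutual
information~\cite{barber2003}. Our contribution is the choice of the
comparison~\eqref{eq:one}, which makes these tools sufficient.

\Section{Toy model} To see what each of the two inequalities discards, let $N$
weights learn one sample with the Hebbian ramp $f_n=\nu\xi_ny\,s/t$ of
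Ref.~\cite{goldt2017}. Then $\rho$ is Gaussian with unit variances and means
$m(s)\xi_ny$, where $\dot m=\nu(1-e^{-s})/t$, and $j_n=\dot m\,\xi_ny\rho$. The
term dropped in~\eqref{eq:cost} is $N\int_0^t\dot m^2\,\dd s\le N\nu^2/t$, which
vanishes for slow driving. If we subsequently let $\nu\to\infty$, every weight
reveals the label. The cost tends to $N\ln2$ and the information to $\ln2$, so
$\eta\to1/N$. The bound is sharp for $N=1$, while for $N>1$ the Jensen step
discards the cost of storing the same bit many times.

This example also shows that the labels correlate the weights:
$\sum_nI(w_n:y)\to N\ln2$, whereas $I(\vw:y)\le\ln2$. The original derivation
equates these two quantities. For batch learning, that step is repaired by
replacing the equality with an inequality. In our derivation it does not occur.

\Section{Conclusion and perspectives} We have obtained the thermodynamic bound
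on learning from the positivity of a square and the normalisation of a product.
The derivation never uses that $f_n$ depends on the $n$-th weight alone, nor the
form of the readout~\eqref{eq:readout}. It therefore applies unchanged to
interacting weights, for example to a multilayer network trained by gradient
descent with thermal noise. For learning a rule, where the labels are
correlated, it would be interesting to see which other choices of the
fictitious neuron give useful bounds.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplemental Material}

The derivation in the main text is complete under the assumptions of
Ref.~\cite{goldt2017} and uses nothing from this supplement. Here we examine two
of those assumptions. Section~\ref{sec:rough} shows that the force need not be
smooth. Section~\ref{sec:gamma} shows that inequality~\eqref{eq:main} holds at
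large finite $\gamma$, but that the separation of time scales cannot be
abandoned.

\section{Learning forces without smoothness}
\label{sec:rough}

Suppose only that, for each protocol, $\vF(\vw,s)$ is measurable and bounded on
bounded sets, and that the weights do not escape to infinity. We replace
eq.~\eqref{eq:square} by the standard time-reversal
argument~\cite{crooks1999,lebowitz1999,seifert2005}. Write
$\tilde\vw(s)\equiv\vw(t-s)$ and $\tilde\vF(\cdot,s)\equiv\vF(\cdot,t-s)$. The
heat along a trajectory is the Stratonovich integral of the force, that is, the
mean of its forward and backward It\^o integrals,
\begin{equation}
  \label{eq:q}
  q\equiv\frac12\int_0^t\vF\cdot\dd\vw
  -\frac12\int_0^t\tilde\vF\cdot\dd\tilde\vw,
  \qquad \sum_n\Delta Q_n=\avg{q}.
\end{equation}
For regular forces this agrees with~\eqref{eq:heat}~\cite{seifert2012}. We
assume that $q$ and the $\ln p(w_n)$ are integrable, so that the cost is
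defined.

Let $W$ be the path measure of free diffusion, $\dot w_n=\zeta_n$, with the
starting point distributed according to Lebesgue measure. It is invariant under
$\vw\to\tilde\vw$ because the heat kernel is symmetric. We use Girsanov's
theorem~\cite{liptser2001} in the following form. For a measurable, locally
bounded force and any starting point, the functional
\begin{equation}
  Z_{\vF}[\vw]\equiv\exp\left(\frac12\int_0^t\vF\cdot\dd\vw
  -\frac14\int_0^t|\vF|^2\,\dd s\right)
\end{equation}
has mean at most one under free diffusion. If the driven motion does not escape
to infinity, $Z_{\vF}$ is the density of its law with respect to free diffusion.

By~\eqref{eq:q}, $Z_{\vF}[\vw]e^{-q}=Z_{\tilde\vF}[\tilde\vw]$. For a fixed
protocol and any function $g\ge0$, it follows that
\begin{equation}
  \avg{e^{-q}\,\frac{g(\vw(t))}{p_0(\vw(0))}}_{\text{fixed protocol}}
  =\int\dd W\;g(\tilde\vw(0))\,Z_{\tilde\vF}[\tilde\vw]
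  \le\int\dd\vw\;g(\vw).
\end{equation}
We choose
$g(\vw)=\prod_np(w_n)\sum_{\vs}r(\vs|\vw)\prod_\mu[p(y^\mu|\sigma^\mu)/p(y^\mu)]$
and average over the protocol. The right-hand side becomes the expression
in~\eqref{eq:one}, so
\begin{equation}
  \avg{e^{\,i-\Delta s-q}}\le1,\qquad
  i\equiv\sum_\mu\ln\frac{p(y^\mu|\sigma^\mu)}{p(y^\mu)},\qquad
  \Delta s\equiv\ln\frac{p_0(\vw(0))}{\prod_np(w_n(t))}.
\end{equation}
Jensen's inequality gives $\avg{i}\le\avg{\Delta s}+\avg{q}$, which
is~\eqref{eq:main}.

\section{The separation of time scales}
\label{sec:gamma}

We return to regular forces and keep $\gamma$ finite. The cost does not depend
on $\gamma$, since the predictions do not act on the weights.

\subsection{The bound holds for all sufficiently large $\gamma$}

Fix the learning algorithm and the time $t$. Given the trajectory of the
weights, the mean $u(s)$ of $\sigma^\mu$ obeys
\begin{equation}
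  \dot u=-2\gamma\cosh(\mathcal{A}^\mu/2)
  \left[u-\tanh(\mathcal{A}^\mu/2)\right].
\end{equation}
Thus $u(t)$ is a weighted average of $u(0)$ and the past values of
$\tanh(\mathcal{A}^\mu/2)$, in which times before $t-\delta$ have total weight
at most $e^{-2\gamma\delta}$. Trajectories are continuous, so
$u(t)\to\tanh(\mathcal{A}^\mu(t)/2)$ as $\gamma\to\infty$. By dominated
convergence, $p(y^\mu,\sigma^\mu)$ and hence $I(y^\mu:\sigma^\mu)$ tend to their
values for the readout~\eqref{eq:readout}.

If~\eqref{eq:main} is strict in this limit, it therefore holds for all $\gamma$
above some threshold. If it is an equality, then so is~\eqref{eq:cost}, and
$\vj=0$ almost everywhere by~\eqref{eq:square}. In that case $\rho=p_0$ at all
times and $\vF=\nabla\ln p_0=-\vw$. No learning force acts, and both sides
of~\eqref{eq:main} vanish for every $\gamma$.

\subsection{No fixed $\gamma$ suffices for all algorithms}

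For any given $\gamma$, we now construct a force that violates the bound. The
idea is that thin barriers cost almost nothing, yet slow the weight down in a
way that a readout of finite speed can detect. Take $N=P=1$ and $\xi=1$. Let
$\pi_+$ be the Gaussian density with mean $1$ and variance $\epsilon^2$. Let
$\pi_-\propto h\pi_+$, where $0<h\le1$ is smooth and equals one outside a
bounded set. We drive the weight to the density $\pi_y$ and hold it there.

\emph{Cost.} Join $p_0$ to $\pi_y$ by densities $\rho_x$, $0\le x\le1$, passing
first through Gaussians to $\pi_+$ and then along a straight line to $\pi_y$.
Set $J_x(w)\equiv-\int_{-\infty}^w\partial_x\rho_x$. The ratio $J_x/\rho_x$
grows at most linearly in $w$, uniformly in $x$. The force
$F=\partial_w\ln\rho_x+J_x/(\tau\rho_x)$ with $x=s/\tau$ realises this path with
current $J_x/\tau$. For $s>\tau$ we use $F=\partial_w\ln\pi_y$, and the current
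vanishes. Equation~\eqref{eq:square} then gives, uniformly in $t\ge\tau$,
\begin{equation}
  \label{eq:cheap}
  \Delta S(w)+\Delta Q=I(y:w)+O(1/\tau)
  \le\frac12\int\dd w\,|\pi_+-\pi_-|+O(1/\tau),
\end{equation}
where the inequality follows from $\ln z\le z-1$.

\emph{Predictions.} For $s>\tau$, the master equation shows that the mean
$u(w,s)$ of $\sigma$, given $y$ and the current weight, obeys
$\partial_su=(\pi_yu')'/\pi_y-2\gamma\cosh(w/2)[u-\tanh(w/2)]$. This is the
gradient flow in $L^2(\pi_y)$ of the strongly convex functional
\begin{equation}
  E_y[u]\equiv\int\dd w\;\pi_y\left\{\tfrac12u'^2
  +\gamma\cosh(w/2)\left[u-\tanh(w/2)\right]^2\right\}.
\end{equation}
As $t\to\infty$, the mean of $\sigma$ given $y$ therefore tends to
$b_y\equiv\int\pi_yu_y$, where $u_y$ minimises $E_y$.

For $y=+1$, the constant trial function $\tanh(1/2)$ shows that
$E_+[u_+]=O(\epsilon^2)$. The Gaussian Poincar\'e
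inequality~\cite{chernoff1981}, $\mathrm{Var}(u)\le\epsilon^2\int\pi_+u'^2$,
gives $\mathrm{Var}(u_+)=O(\epsilon^4)$. The covariance of $u_+$ and
$\cosh(w/2)$ under $\pi_+$ is hence $O(\epsilon^3)$. Stationarity of $E_+$ under
constant shifts of $u_+$ gives
\begin{equation}
  \int\pi_+u_+\cosh(w/2)=\int\pi_+\sinh(w/2)=\tanh(1/2)\int\pi_+\cosh(w/2),
\end{equation}
so that $b_+=\tanh(1/2)+O(\epsilon^3)$. On the other hand,
\begin{equation}
  b_*\equiv\int\pi_+\tanh(w/2)
  =\tanh(1/2)+\frac{\epsilon^2}{8}\tanh''(1/2)+O(\epsilon^4).
\end{equation}
Since $\tanh''(1/2)\neq0$, we can fix $\epsilon$ such that $b_+\ne b_*$.

For $y=-1$ and small $\delta>0$, take a smoothed staircase $v$ with
$|v-\tanh(w/2)|\le\delta$, whose derivative vanishes outside finitely many
bounded intervals of total $\pi_+$-probability less than $\delta$. Choose $h$
equal to one outside a set of $\pi_+$-probability $\delta$, and so small on
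these intervals that $\int h\pi_+v'^2\le\delta^2$. Then
$\int|\pi_+-\pi_-|=O(\delta)$ and $E_-[u_-]\le E_-[v]=O(\delta^2)$. The latter
puts $u_-$ within $O(\delta)$ of $\tanh(w/2)$ in $L^2(\pi_-)$, so
$b_-=b_*+O(\delta)$.

As $\delta\to0$, the difference $b_+-b_-$ stays away from zero, and so does the
long-time limit of $I(y:\sigma)$. The cost~\eqref{eq:cheap} can meanwhile be
made arbitrarily small. Choosing first $\delta$ small, then $\tau$ large and
finally $t$ large violates~\eqref{eq:main}. The condition $\gamma\gg1$ of
Ref.~\cite{goldt2017} must therefore be understood relative to the dynamics
generated by the learning force, which is how it enters both the original
derivation and ours.

\end{document}
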